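\documentclass[aps,prx,onecolumn,secnumarabic,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\HS}{H_{\mathrm S}}
\newcommand{\HB}{H_{\mathrm B}}
\newcommand{\NS}{N_{\mathrm S}}
\newcommand{\Hf}{H^{\mathrm f}}
\newcommand{\rth}{\rho_{\mathrm{th}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Eigenstate Thermalization of a Spin Lattice by a Small Random System at One Corner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If we touch a large lattice of interacting spins at one corner with a much smaller system, do the eigenstates become thermal throughout the lattice? We consider a cube of $V$ spins $\frac12$ in $d\ge2$ dimensions, with arbitrary bounded fields and bounded nearest-neighbor exchange matrices whose inverses are at most $V^3$ in norm. Disorder of any fixed strength is allowed. The small system has $o(V)$ spins, $o(V)$ energy, and a prescribed Gaussian eigenvalue density. It couples to $d+1$ lattice sites through a Gaussian random matrix of prescribed, stretched exponentially small strength. We prove that for any fixed lattice observable, with overwhelming probability, every eigenstate away from the spectral edges reproduces the microcanonical expectation value, up to a stretched exponentially small error plus twice the probability of finding the small system frozen near zero temperature. This probability is negligible in all but a stretched exponentially small fraction of these eigenstates. We do not exclude such exceptions at finite temperature. We do exclude them in a version at infinite temperature, where the small system has a wide band. Nothing is assumed about chaos, transport, or the eigenvectors of the lattice.
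\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Suppose we take a large lattice of interacting spins, possibly so strongly disordered that it appears localized, and attach a small system to one of its corners. The eigenstate thermalization hypothesis (ETH)~\cite{deutsch,srednicki} asserts that a single eigenstate of the whole then looks thermal, at the far corner as much as at the contact.

Helbig, Hofmann, Thomale, and Greiter~\cite{helbig} propose a derivation of the ETH in this geometry. A small system S couples weakly and randomly to a small region R of a large bath B, and eigenvalue densities are Gaussian. They express the coupling in the many-body eigenbasis of the uncoupled system and treat its entries there as independent Gaussian variables. A matrix which acts only on S and R, however, has far fewer parameters than it has entries in this basis. Independence is hence an assumption on the eigenvectors of the bath, and one that is close to the ETH itself.

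Earlier rigorous work does not remove this assumption. The ETH is known when a random matrix acts on the entire Hilbert space, both for Wigner matrices~\cite{ces} and, most generally, for an arbitrary Hamiltonian plus a weak Wigner matrix~\cite{ceh}. For local Hamiltonians, translation invariance and clustering imply that most translation invariant eigenstates are locally thermal~\cite{biroli,mori}, but this says nothing about an individual spin of a disordered lattice. For such lattices in $d\ge2$ dimensions, De Roeck and Huveneers~\cite{avalanche} have argued that an ergodic inclusion thermalizes the whole sample. Their argument assumes that each region, once thermalized, acts as a random matrix on the next.

In this work, we keep the coupling local and make no assumption on the eigenvectors of the bath. The bath is the cube $\{0,\dots,L-1\}^d$ with $d\ge2$, $V=L^d$ spins, and
\begin{equation}
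\label{eq:HB}
\HB=\sum_{\langle xy\rangle}\sum_{\alpha,\beta=1}^3J_{xy}^{\alpha\beta}\sigma_x^\alpha\sigma_y^\beta+\sum_x\sum_{\alpha=1}^3h_x^\alpha\sigma_x^\alpha,
\qquad |h_x^\alpha|\le1,\quad \|J_{xy}\|\le1,\quad \|J_{xy}^{-1}\|\le V^3 .
\end{equation}
The real coefficients are otherwise arbitrary. This includes the Heisenberg model in bounded random fields of any fixed strength. With probability tending to one, it also includes Gaussian couplings of the type simulated in Ref.~\cite{helbig}, after division by a multiple of $\sqrt{\ln V}$.

The region R consists of the corner $0$ and its $d$ neighbors. The entire system is described by
\begin{equation}
\label{eq:H}
H=\HS+\HB+gX,\qquad X=2^{-(d+1)}\sum_\sigma G_\sigma\otimes\sigma .
\end{equation}
Here $\sigma$ runs over the $4^{d+1}$ Pauli strings on R, including the identity. The $G_\sigma$ act on S and are independent $\NS\times\NS$ matrices from the Gaussian unitary ensemble (GUE), with entries of variance $1/\NS$. In other words, $X$ is a GUE matrix on S and R, and $g^2$ is the matrix variance $t$ of Ref.~\cite{helbig}. To specify $\HS$, let
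\begin{equation}
w(\eps)=\frac1{\sqrt{2\pi}\,\Delta}\,e^{-\eps^2/2\Delta^2},
\end{equation}
and let $\nu$ be this distribution conditioned on $|\eps|\le4\Delta\sqrt{\ln(1/g)}$, which discards a mass of at most $g^8$. The levels $\eps_\mu$ of $\HS$ are the $(\mu-\frac12)/\NS$ quantiles of $\nu$. We assume $\NS\ge g^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. It is hence enough for S to consist of $O(\ln(1/g))$ spins.

The microcanonical ensemble of the uncoupled system at energy $E$ weights each state of B by the density of levels of S which complete its energy to $E$. We therefore compare the eigenstates $\ket{\psi_n}$ of $H$, with eigenvalues $\lambda_n$, to
\begin{equation}
\label{eq:rth}
\rth(E)=\frac{w(E-\HB)}{\Tr w(E-\HB)} .
\end{equation}
This is a microcanonical state of B with a Gaussian window~\cite{challa}. We call $E$ a \emph{bulk energy} if it lies between the extreme eigenvalues of $\HB$, at a distance of at least $V/(\ln V)^{2/3}$ from both.

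\begin{theorem}
\label{thm:main}
Let $d\ge2$ and $\frac{d+1}{d+2}\le\theta<1$. In the model above, set
\begin{equation}
\ell=V^\theta,\qquad \Delta^2=\ell,\qquad g=e^{-\ell\ln^3V},\qquad \Lambda=\ell\ln V,
\end{equation}
and let $q_n=\bra{\psi_n}\one(|\HS|>\Lambda)\ket{\psi_n}$. Fix a Hermitian operator $\cO$ on B, local or not, with $\|\cO\|\le1$, and a $1$-Lipschitz function $\varphi:\mathbb R\to[-1,1]$. If $V\ge V_0(d,\theta)$, the following holds with probability at least $1-e^{-\sqrt{\NS}}$.
\begin{enumerate}
\item Every eigenstate whose eigenvalue is a bulk energy satisfies
\begin{equation}
\label{eq:main}
\bigl|\bra{\psi_n}\cO\ket{\psi_n}-\Tr\rth(\lambda_n)\cO\bigr|\le2q_n+e^{-\ell}.
\end{equation}
\item For the same eigenstates, with $E_i$ the eigenvalues of $\HB$,
\begin{equation}
\label{eq:mainS}
\biggl|\bra{\psi_n}\varphi(\HS)\ket{\psi_n}-\frac{\sum_i\varphi(\lambda_n-E_i)\,w(\lambda_n-E_i)}{\sum_iw(\lambda_n-E_i)}\biggr|\le2q_n+e^{-\ell}.
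\end{equation}
\item For every bulk energy $E$, there are eigenstates with $|\lambda_n-E|\le1$, and at most a fraction $e^{-\ell}$ of them have $q_n>e^{-\ell}$.
\end{enumerate}
\end{theorem}

The system S needs only $O(\ell\ln^3V)$ spins, and $\|\HS\|\le4\ell\ln^{3/2}V$. Its entropy and energy are negligible compared to those of B, so the temperature is set by the lattice. Since $\partial_\eps\ln w=-\eps/\ell$, we may regard S as a thermometer which reads the inverse temperature $-\HS/\ell$. Then $q_n$ is the probability that it reads a temperature $|T|<1/\ln V$, and we call S \emph{frozen} in this case. By \eqref{eq:main}, freezing S is the only way for a bulk eigenstate to avoid equilibrium.

The failure probability is small enough that we can apply the theorem to all $4^V$ Pauli strings at once. In every bulk eigenstate with $q_n\le e^{-\ell}$, the reduced density matrix of any $k\le\ell$ lattice sites is then within $3\cdot2^ke^{-\ell}$ of the thermal one in trace norm. Where the eigenvalue density of the bath is proportional to $e^{\beta E}$, as assumed in Ref.~\cite{helbig}, the distribution in \eqref{eq:mainS} is the canonical one, $w(\eps)e^{-\beta\eps}$ up to normalization.

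If the band of S is wider than that of B, S cannot freeze at energies near the band center. The temperature is then infinite, but there are no exceptions, and $O(L\ln^2V)$ spins suffice.

\begin{theorem}
\label{thm:wide}
Let $d\ge2$, $\Delta=V$, and $g=e^{-L\ln^2V}$, and fix $\cO$ as above. If $V\ge V_0(d)$, then with probability at least $1-e^{-\sqrt{\NS}}$, every eigenstate with $|\lambda_n|\le V\sqrt L$ satisfies $|\bra{\psi_n}\cO\ket{\psi_n}-\Tr\rth(\lambda_n)\cO|\le e^{-L}$.
\end{theorem}

To our knowledge, no earlier theorem establishes thermal eigenstates for a disordered, interacting lattice which is perturbed only at a point by a system of vanishing relative size. The difficulty is that there are only $e^{o(V)}$ random variables, while the level spacing is $e^{-cV}$. The local laws used in Refs.~\cite{ces,ceh} resolve individual levels and are not available here. We prove operator inequalities for all approximate eigenvectors instead, at an energy resolution $e^{-o(V)}$.

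Section~\ref{sec:dos} provides the estimates on eigenvalue densities. In Sec.~\ref{sec:rmt} with Appendix~\ref{app:transfer}, we replace the random matrices by free operators. In Sec.~\ref{sec:analytic}, we show that every approximate eigenvector obeys detailed balance at the contact, and that this forces equilibrium in the entire lattice unless S is frozen. Section~\ref{sec:scope} contains the proof of Theorem~\ref{thm:wide} and the limits of the theory.

Throughout, $V$ is large, and the constants $C$, $c$ and those in $O(\cdot)$ depend only on $d$. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace, and Hilbert--Schmidt norms, with unnormalized traces. In both theorems
\begin{equation}
\label{eq:range}
1\le\Delta\le V,\qquad e^{-V}\le g\le e^{-\ln^2V},\qquad |E|\le V^2,
\end{equation}
and Lemmas~\ref{lem:transfer}--\ref{lem:spread} require nothing more of the parameters.

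\section{Eigenvalue densities}
\label{sec:dos}

In this section we use the parameters of Theorem~\ref{thm:main}. Cut the cube into $K\le V/b^d$ boxes with side lengths between $b=\lceil V^{1/(d+2)}\rceil$ and $2b$. At most $dV/b\le d\ell$ bonds are cut. Let $H_j$ contain the terms of $\HB$ inside box $j$, and let $\bar H=\sum_jH_j$. Then
\begin{equation}
\label{eq:boxes}
\|H_j\|\le Cb^d\le C\ell,\qquad \|\HB-\bar H\|\le C\ell,\qquad Vb^d\le C\ell^2 .
\end{equation}
Fix a bulk energy $E$, and write $\cN(x)=\Tr\one(|\HB-E|\le x)$ and $\beta_*=(\ln V)^{2/3}$.

\begin{lemma}
\label{lem:dos}
There is a constant $C_1$ such that $\cN(x)\le e^{C\beta_*(x+\ell)}\cN(C_1\ell)$ for all $x\ge0$. In particular, $\cN(C_1\ell)>0$.
\end{lemma}

\begin{proof}
By Weyl's inequality and \eqref{eq:boxes}, it suffices to prove this for $\bar H$, whose extreme eigenvalues are at least $V/2\beta_*$ away from $E$. Use an eigenbasis of products over the boxes. A basis state with energy above $E$ has a box which lies at least $b^d/2\beta_*$ above its ground state energy. Reset that box to a fixed ground state, and repeat until the energy is at most $E$.

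If we start from an energy of at most $E+x$, we stop after at most $k=1+2\beta_*x/b^d$ steps, within $Cb^d$ of $E$. The initial state is determined by the final one together with the positions and former states of the boxes we have reset. Each final state hence has at most $(1+K2^{(2b)^d})^k\le e^{Cb^dk}$ preimages. States below $E$ are treated in the same way, using highest states instead of ground states.
\end{proof}

Since $\beta_*=o(\ln V)$ and $\Lambda/\ell=\ln V$, the Gaussian dominates this growth beyond $\Lambda$. With $j$ running over integers,
\begin{equation}
\label{eq:tail}
\sum_{j\ge\Lambda-1}e^{-j^2/2\ell}\,\cN(j+3)\le e^{-\frac13\ell\ln^2V}\cN(C_1\ell).
\end{equation}
As $\Tr e^{-(E-\HB)^2/2\ell}\ge e^{-C\ell}\cN(C_1\ell)$, the thermal state is confined to an energy shell,
\begin{equation}
\label{eq:shell}
\Tr\rth(E)\Pi_E\le e^{-3\ell},\qquad \Pi_E\equiv\one(|\HB-E|>\Lambda+1).
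\end{equation}

We can now prove item 3 of Theorem~\ref{thm:main}. It only requires $\|X\|\le3$, which holds with probability $1-e^{-c\NS}$~\cite{agz}. Let $H_0=\HS+\HB$. If $|\lambda_n-E|\le1$, then $\|(H_0-\lambda_n)\psi_n\|\le3g$ implies
\begin{equation}
q_n\le\bra{\psi_n}\one\bigl(|\HS|>\Lambda,\ |H_0-E|\le2\bigr)\ket{\psi_n}+9g^2 .
\end{equation}
At most $2\NS e^{-j^2/2\ell}$ levels of S have $|\eps_\mu|\ge j$. The trace of the projector on the right is hence at most $2\NS$ times the sum \eqref{eq:tail}.

On the other hand, every unit interval within $C_1\ell+1$ of the origin contains at least $\NS e^{-C\ell}$ levels of S. So $H_0$ has at least $\NS e^{-C\ell}\cN(C_1\ell)$ eigenvalues within $\frac12$ of $E$, and $H$ has at least as many within $1$ of $E$. The mean of $q_n$ over the latter is therefore at most $e^{-2\ell}$, and Markov's inequality gives item 3.

\section{From random matrices to free operators}
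\label{sec:rmt}

We use the Fock space model of free probability~\cite{nica}. On the full Fock space, take a creation operator $l_\sigma$ for each Pauli string on R, and one more, $l_\star$. They satisfy $l_i^\dagger l_j=\delta_{ij}$, and the $s_i=l_i+l_i^\dagger$ form a free semicircular family.

Let $\Phi_{\rm sc}$ and $\Phi_\nu$ be the distribution functions of the semicircle law and of $\nu$, and let $f=\Phi_\nu^{-1}\circ\Phi_{\rm sc}$. The Fock space takes the place of S in the \emph{free model}
\begin{equation}
\Hf=\Hf_0+g(a+a^\dagger),\qquad \Hf_0=\Hf_{\rm S}+\HB,\qquad \Hf_{\rm S}=f(s_\star),\qquad a=2^{-(d+1)}\sum_\sigma l_\sigma^\dagger\otimes\sigma .
\end{equation}
The operator $l_\sigma^\dagger s_\star^kl_{\sigma'}$ equals $\delta_{\sigma\sigma'}$ times the $k$th semicircle moment. For any continuous function $A(\eps)$ with values in the operators on B, we therefore have
\begin{equation}
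\label{eq:contract}
a\,A(\Hf_{\rm S})\,a^\dagger=\cD\Bigl[\int A(\eps)\,d\nu(\eps)\Bigr],\qquad \cD[A]\equiv4^{-(d+1)}\sum_\sigma\sigma A\sigma .
\end{equation}
In particular, $\|a\|=1$. We call a unit vector $\Psi$ of the free model an \emph{approximate eigenvector} at $E$ if $\|(\Hf-E)\Psi\|\le g^3$.

\begin{lemma}
\label{lem:transfer}
Let $A$ be a fixed Hermitian operator on B with $\|A\|\le4$, and let $g\le\eta\le1$. Suppose that $\braket{\Psi|A|\Psi}\le\eta$ for all approximate eigenvectors at $E$. Then with probability at least $1-e^{-\NS^{2/3}}$, all unit vectors $\psi$ with $\|(H-E)\psi\|\le g^5$ satisfy $\braket{\psi|A|\psi}\le5\eta$.
\end{lemma}

In Appendix~\ref{app:transfer}, we deduce this from the strong convergence theorem of Chen, Garza-Vargas, and van Handel~\cite{cgv}. The bath enters that theorem only through the logarithm of its dimension, which is why S may be so much smaller than B.

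\section{Analytical results}
\label{sec:analytic}

\subsection{Detailed balance at the contact}

\begin{lemma}
\label{lem:balance}
Let $\Psi$ be an approximate eigenvector at $E$, let $\rho$ be its reduced density matrix on B, and let $\delta=g^{1/100}$. There are a real function $H'$ of $\HB$ and a density matrix $p$ commuting with $H'$ such that $\|H'-\HB\|\le\delta$, $\|p-\rho\|_1\le\delta$, and, with $w'=w(E-H')$,
\begin{equation}
\label{eq:balance}
\bigl\|\sqrt p\,\sigma\sqrt{w'}-\sqrt{w'}\,\sigma\sqrt p\,\bigr\|_2\le\delta\qquad\text{for all Pauli strings $\sigma$ on R}.
\end{equation}
\end{lemma}

The usual weak coupling limit~\cite{davies} starts from uncorrelated initial states and does not apply to $\Psi$. Instead, we split $\Psi$ into an outgoing and an incoming wave, and show that each solves a stationary master equation. We then pass from stationarity to detailed balance through the entropy production, as in Refs.~\cite{spohn,bcv}. Factorizations like \eqref{eq:factor} below are familiar from the computation of free resolvents~\cite{lehner}.

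\begin{proof}
\emph{Self-energy.} Let $\gamma=g^{1/6}$ and $m(x)=i\int_0^\infty e^{-\Delta^2s^2/2+isx}\,ds$. On the real axis, $m$ and $m'$ are bounded by absolute constants, and $\Im m=\pi w$. Define the operators on B
\begin{equation}
\Sigma=\cD[m(E-\HB)]+i\pi\gamma,\qquad \Gamma=\Im\Sigma,\qquad Z=E-\HB+g^2\Sigma,\qquad M(\eps)=(\eps-Z)^{-1}.
\end{equation}
Then $\pi\gamma\le\Gamma\le C$ and $\|M(\eps)\|\le(g^2\gamma)^{-1}$. We claim that for every $A$ on B,
\begin{equation}
\label{eq:born}
\bar M\equiv\int M\,d\nu=m(E-\HB)+O(g^2),\qquad \Bigl\|\int MAM\,d\nu\Bigr\|\le C\|A\| .
\end{equation}
Indeed, replacing $d\nu$ by $w\,d\eps$ costs at most $2g^8$ times the supremum of the integrand. Now insert $M(\eps)=i\int_0^\infty e^{-is\eps}e^{isZ}ds$, where $\|e^{isZ}\|\le1$. The first claim follows from $\|e^{isZ}-e^{is(E-\HB)}\|\le sg^2\|\Sigma\|$, and the second from $\int_0^\infty\!\int_0^\infty e^{-\Delta^2(s+s')^2/2}ds\,ds'\le1$.

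\emph{Two waves.} Let $M_+=M(\Hf_{\rm S})$ and $M_-=M_+^\dagger$. By \eqref{eq:contract} and \eqref{eq:born},
\begin{equation}
\label{eq:factor}
(1+gaM_\pm)(M_\pm^{-1}+ga^\dagger)=\Hf-E+O(g^2\gamma).
\end{equation}
Set
\begin{equation}
\phi_\pm=\pm\frac1{2ig^2}\Gamma^{-1/2}(M_\mp^{-1}+ga^\dagger)\Psi,\qquad U_\pm=-g\,\Gamma^{1/2}M_\pm a^\dagger\Gamma^{-1/2}.
\end{equation}
From $M_-^{-1}-M_+^{-1}=2ig^2\Gamma$ and \eqref{eq:factor} we obtain
\begin{equation}
\label{eq:split}
\phi_++\phi_-=\Gamma^{1/2}\Psi,\qquad \|(1-U_\pm^\dagger)\phi_\pm\|\le C\gamma^{1/2}.
\end{equation}
Since $g^2M_\mp\Gamma M_\pm=\Im M_+$ and $\cD[\Im\bar M]=\Gamma-\pi\gamma+O(g^2)\le\Gamma$, both $U_\pm$ are contractions. The second estimate in \eqref{eq:born} gives
\begin{equation}
\label{eq:cross}
\|U_-^\dagger AU_+\|\le Cg^2\gamma^{-1}\|A\|\qquad\text{for $A$ on B}.
\end{equation}

Any contraction satisfies $\|\phi-U\phi\|^2\le2\Re\braket{\phi|(1-U)\phi}\le2\|\phi\|\,\|(1-U^\dagger)\phi\|$. With $r=\max_\pm\|\phi_\pm\|$, this gives $\|\phi_\pm-U_\pm\phi_\pm\|\le Cr^{1/2}\gamma^{1/4}$. By \eqref{eq:split} and \eqref{eq:cross},
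\[
r^2\le\|\Gamma\|+2|\braket{\phi_-|\phi_+}|\le C+Cg^2\gamma^{-1}r^2+C\gamma^{1/4}r^{3/2}.
\]
Hence $r\le C$ and $\|\phi_\pm-U_\pm\phi_\pm\|\le C\gamma^{1/4}$.

Let $\rho'_\pm$ and $\rho_\pm$ be the unnormalized reduced density matrices on B of the vectors $\Gamma^{-1/2}\phi_\pm$ and
\[
\Psi_\pm\equiv\Gamma^{-1/2}U_\pm\phi_\pm=-gM_\pm a^\dagger\Gamma^{-1/2}\phi_\pm ,
\]
respectively. Their traces are $O(1/\gamma)$. Testing against operators on B, and using \eqref{eq:cross} for the interference term, we find
\begin{equation}
\label{eq:close}
\|\Gamma^{1/2}(\rho'_\pm-\rho_\pm)\Gamma^{1/2}\|_1\le C\gamma^{1/4},\qquad
\|\Gamma^{1/2}(\rho-\rho_+-\rho_-)\Gamma^{1/2}\|_1\le C\gamma^{1/4}.
\end{equation}

\emph{Energy bins.} Each of the three vectors $\Xi=\Psi,\Psi_+,\Psi_-$ satisfies $\|\Xi\|\le C\gamma^{-1/2}$ and $\|(\Hf_0-E)\Xi\|\le Cg\gamma^{-1/2}$. Divide the real axis into bins of width $\gamma^2$, with a uniformly random offset. Let $\Pi$ project onto the subspace where $\HB$ and $E-\Hf_{\rm S}$ lie in the same bin. The mean of $\|(1-\Pi)\Xi\|^2$ is at most $\gamma^{-2}\|\Xi\|\,\|(\Hf_0-E)\Xi\|\le C\gamma^3$. Fix an offset for which this bound holds, with a larger constant, for all three vectors.

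Let $H'$ be $\HB$ rounded down to the end of its bin. Let $p$ and $p_\pm$ be the block diagonal parts of $\rho$ and $\rho_\pm$ with respect to $H'$. The reduced density matrix of $\Pi\Xi$ is block diagonal, and therefore
\begin{equation}
\label{eq:bins}
\|p-\rho\|_1\le C\gamma,\qquad \|p_\pm-\rho_\pm\|_1\le C\gamma .
\end{equation}
With $u=w'+\gamma$, we have $\Gamma=\pi\cD[u]+O(\gamma^2)$, and hence $4^{-(d+1)}u\le\cD[u]\le\Gamma$.

\emph{Master equation.} By \eqref{eq:contract}, $\rho_+=g^2\int M\cD[\rho'_+]M^\dagger d\nu$. With $ZM=\eps M-1$, this gives the exact identity
\begin{equation}
\label{eq:exact}
-g^{-2}[\HB,\rho_+]+\Sigma\rho_+-\rho_+\Sigma^\dagger=\bar M\cD[\rho'_+]-\cD[\rho'_+]\bar M^\dagger .
\end{equation}
Choose a joint eigenbasis $\ket i$ of $H'$ and $p_+$. Take the trace of \eqref{eq:exact} against a real matrix $T$ which is diagonal in this basis and has $\|T\|\le1$.

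The first term drops out exactly: $[T,\HB]$ commutes with $H'$, so $\rho_+$ may be replaced by $p_+$, which commutes with $T$. In the other terms on the left we use \eqref{eq:bins}, and on the right $\bar M=m(E-H')+O(\gamma^2)$. After division by $2\pi i$,
\[
\Tr\bigl(Tp_+\cD[u]\bigr)=\Tr\bigl(\cD[Tw']\rho'_+\bigr)+O(\gamma).
\]
Since $-\Gamma\le\cD[Tw']\le\Gamma$, \eqref{eq:close} and \eqref{eq:bins} allow us to replace $\rho'_+$ by $p_+$ with an error $O(\gamma^{1/4})$. The choice $T=1$ then shows that $\gamma\Tr p_+=O(\gamma^{1/4})$, so we may also replace $w'$ by $u$. Optimizing over $T$, we obtain a stationary Pauli equation for the eigenvalues $p_i$ of $p_+$,
\begin{equation}
\label{eq:pauli}
\sum_i\Bigl|\sum_jk_{ij}(p_iu_j-u_ip_j)\Bigr|\le C\gamma^{1/4},\qquad k_{ij}=k_{ji}=4^{-(d+1)}\sum_\sigma|\braket{i|\sigma|j}|^2 .
\end{equation}
The same holds for $p_-$ in its own basis. There $\Sigma$ and $\bar M$ are replaced by their adjoints, which only changes an overall sign.

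\emph{Entropy production.} For $A\ge0$ commuting with $u$, define
\begin{equation}
\label{eq:form}
\cE(A)=4^{-(d+1)}\sum_\sigma\bigl\|\sqrt A\,\sigma\sqrt u-\sqrt u\,\sigma\sqrt A\bigr\|_2^2
=2\Tr\bigl(A\cD[u]\bigr)-2\Tr\bigl(\sqrt{Au}\,\cD[\sqrt{Au}]\bigr).
\end{equation}
Let $\vartheta=2^{-V}\gamma$ and $x_i=p_i/u_i+\vartheta$, so that $|\ln x_i|\le CV$. Multiply the inner sum in \eqref{eq:pauli} by $\ln x_i$ and sum over $i$. With $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$, we obtain
\[
\cE(p_++\vartheta u)=\sum_{ij}k_{ij}u_iu_j\bigl(\sqrt{x_i}-\sqrt{x_j}\bigr)^2\le CV\gamma^{1/4},
\]
and likewise for $p_-$.

By the Wigner--Yanase theorem~\cite{wy}, $A\mapsto\Tr\sqrt A\sigma\sqrt A\sigma$ is concave on positive matrices. So $\cE$ is convex and homogeneous, and hence subadditive. For $\bar p=p_++p_-+2\vartheta u$, this gives $\cE(\bar p)\le CV\gamma^{1/4}$.

By \eqref{eq:close} and \eqref{eq:bins}, $\|\Gamma^{1/2}(p-\bar p)\Gamma^{1/2}\|_1\le C\gamma^{1/4}$. Thus $\Tr\bigl((p-\bar p)\cD[u]\bigr)$ and $\|pu-\bar pu\|_1$ are both $O(\gamma^{1/4})$. The Powers--St\o rmer inequality $\|\sqrt A-\sqrt{A'}\|_2^2\le\|A-A'\|_1$~\cite{ps} and \eqref{eq:form} now give $\cE(p)\le C\gamma^{1/8}$. As $\gamma^{1/16}=g^{1/96}$ and $\|\sqrt u-\sqrt{w'}\|\le\sqrt\gamma$, this implies \eqref{eq:balance}.
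\end{proof}

\subsection{From the contact to every site}

Equation~\eqref{eq:balance} says that $\sqrt{p/w'}$ nearly commutes with the spins in R. It also nearly commutes with $\HB$. These operators generate all others, so exact commutation would make it a constant. This is the standard criterion for a unique stationary state~\cite{frigerio}, and generating the spins one after another is a standard idea in local control~\cite{burgarth}.

We can divide by $w'$, however, only inside an energy window, and products of spin operators leave this window. We therefore carry out the construction with truncated operators, which we renormalize after each step. We measure the truncation error with the weight $W=1/\cosh\kappa(\HB-E)$. In Appendix~\ref{app:weight}, we show that for a suitable constant $\kappa>0$,
\begin{equation}
\label{eq:weight}
\|W^{-1}\sigma_x^\alpha W\|\le8 .
\end{equation}

\begin{lemma}
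\label{lem:spread}
Let $P$ be a spectral projector of $\HB$. Let $Y$ satisfy $\|[Y,\HB]\|_2\le\zeta$ and $\|[Y,P\sigma_x^\alpha P]\|_2\le\zeta$ for all $x\in\mathrm R$ and all $\alpha$. Then for all sites $x$ and all $\alpha$, there are Hermitian contractions $\tau_x^\alpha$ with
\begin{equation}
\label{eq:spread}
\|[Y,\tau_x^\alpha]\|_2\le V^{CL}\zeta,\qquad \|(\tau_x^\alpha-\sigma_x^\alpha)W\|\le V^{CL}\|(1-P)W\| .
\end{equation}
\end{lemma}

\begin{proof}
We first generate the spins exactly. Let $|x|$ be the sum of the coordinates, so that $\mathrm R=\{|x|\le1\}$. Suppose that all spins with $|x|\le n$ have been generated, where $n\ge1$. For $|x|=n$, write the terms of $\HB$ which contain $x$ as $\sum_\alpha\sigma_x^\alpha B_x^\alpha$. Then
\[
B_x^2=\tfrac1{4i}\{\sigma_x^3,[\sigma_x^1,\HB]\},
\]
and cyclically. Subtracting the field and the neighbors in layer $n-1$, we obtain $D_x^\alpha=\sum_{y,\beta}J_{xy}^{\alpha\beta}\sigma_y^\beta$. Here $y$ runs over the neighbors of $x$ in layer $n+1$, and $J_{yx}=J_{xy}^{\mathsf T}$.

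If such a site $y$ has two nonzero coordinates, it has two neighbors $x\ne x'$ in layer $n$, and it is their only common neighbor in layer $n+1$. Hence
\[
\bigl[(J_{xy}^{-1}D_x)^1,(J_{x'y}^{-1}D_{x'})^2\bigr]=2i\sigma_y^3,
\]
and cyclically. If $y$ lies on a coordinate axis, let $x$ be its neighbor in layer $n$. All other sites in $D_x$ have two nonzero coordinates, so we can subtract them and invert $J_{xy}$.

The sites outside R are thus reached in at most $2dL$ rounds. Each new $\sigma_y^\alpha$ is a polynomial in $\HB$ and the spins of earlier rounds, with bounded degree, a bounded number of terms, and coefficients of at most $V^C$. Averaging with its formal adjoint, we may take this polynomial self-adjoint.

Next, for Hermitian $A$ let $\mathsf n(A)=2A(1+A^2)^{-1}=(A+i)^{-1}+(A-i)^{-1}$, which is a Hermitian contraction. If $A_0^2=1$, then
\[
\mathsf n(A)-A_0=(1+A^2)^{-1}\bigl[(A-A_0)-A(A-A_0)A_0\bigr].
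\]
These formulas give
\begin{equation}
\label{eq:renorm}
\|[Y,\mathsf n(A)]\|_2\le2\|[Y,A]\|_2,\qquad
\|(\mathsf n(A)-A_0)W\|\le\bigl(1+\|W^{-1}A_0W\|\bigr)\|(A-A_0)W\| .
\end{equation}

For $x\in\mathrm R$, set $\tau_x^\alpha=P\sigma_x^\alpha P$. By \eqref{eq:weight}, at any site,
\begin{equation}
\label{eq:start}
\|(P\sigma_x^\alpha P-\sigma_x^\alpha)W\|\le9\|(1-P)W\| .
\end{equation}
For each new site, evaluate its polynomial on $\HB$ and the earlier $\tau$'s, and apply $\mathsf n$. The commutator of a monomial with $Y$ is bounded by the Leibniz rule. For its error, we use
\begin{equation}
\label{eq:telescope}
\tilde A_k\cdots\tilde A_1-A_k\cdots A_1=\sum_j\tilde A_k\cdots\tilde A_{j+1}(\tilde A_j-A_j)A_{j-1}\cdots A_1 ,
\end{equation}
where the tildes mark the truncated factors. Only exact operators stand to the right of the difference, and $W$ can be moved through them by \eqref{eq:weight} and $[W,\HB]=0$. All factors have norm at most $CV$. With \eqref{eq:renorm}, each round hence multiplies both bounds by at most $V^C$.
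\end{proof}

\subsection{Exchange with a second copy}

We return to the parameters of Theorem~\ref{thm:main} and a bulk energy $E$. With $H'$ from Lemma~\ref{lem:balance}, let
\[
P=\one(|H'-E|\le10\Lambda),\qquad P_0=\one(|H'-E|\le2\Lambda).
\]

\begin{lemma}
\label{lem:poincare}
Let $Y$ be Hermitian, commute with $P_0$, and satisfy the assumptions of Lemma~\ref{lem:spread}. Then $\bar Y=\Tr P_0Y/\Tr P_0$ satisfies $\|P_0(Y-\bar Y)\|_2\le e^{C\ell\ln^2V}\zeta$.
\end{lemma}

We exchange the lattice with a second copy, site by site, without leaving the energy window. This is an operator version of the canonical paths of Jerrum and Sinclair~\cite{js}. A random order keeps the energy balanced, as it does the weight in the knapsack problem~\cite{dyer,ms}.

\begin{proof}
On two copies of B, site $x$ is exchanged by $F_x=\frac12\sum_{\alpha=0}^3\sigma_x^\alpha\otimes\sigma_x^\alpha$, and the whole lattice by $F=\prod_xF_x$. With $\sigma_x^0=\tau_x^0=1$, let
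\[
\tilde F_x=\mathsf n\Bigl(\tfrac12\sum_{\alpha=0}^3\tau_x^\alpha\otimes P\sigma_x^\alpha P\Bigr).
\]
We have $\|(1-P)W\|\le Ce^{-10\kappa\Lambda}$. Equations~\eqref{eq:spread}--\eqref{eq:start}, with the weight $W\otimes W$ in \eqref{eq:renorm}, give
\begin{equation}
\label{eq:Fx}
\|[Y\otimes1,\tilde F_x]\|_2\le V^{CL}\zeta\sqrt{\Tr P},\qquad
\|(\tilde F_x-F_x)(W\otimes W)\|\le V^{CL}e^{-10\kappa\Lambda}.
\end{equation}
Let $Q_k=\one(|\bar H-E|\le k\Lambda)$, with $\bar H$ from Sec.~\ref{sec:dos}. By Appendix~\ref{app:weight}, $\|W^{-1}Q_4\|\le e^{4\kappa\Lambda+C\ell}$. Since $d\ge2$, we have $L\ln V\le\ell=o(\Lambda)$, and hence
\begin{equation}
\label{eq:Fgood}
\|(\tilde F_x-F_x)(Q_4\otimes Q_4)\|\le e^{-\kappa\Lambda}.
\end{equation}

Order the boxes by a uniformly random permutation $\pi$, and the sites within each box in a fixed way. Let $\tilde F_\pi$ be the product of the $\tilde F_x$, applied in this order, and let $\tilde F$ be its mean over $\pi$.

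Take a product of box eigenstates in the range of $Q_3\otimes Q_3$. After $k$ boxes have been exchanged exactly, each copy has a definite value of $\bar H$. Its mean over $\pi$ is a convex combination of the two initial values, and so lies within $3\Lambda$ of $E$. Its fluctuation is that of a sum of $k\le K$ numbers of size at most $Cb^d$, drawn without replacement. By Hoeffding's inequality~\cite{hoeffding} and \eqref{eq:boxes}, the probability that it exceeds $\Lambda/2$ for some $k$ is at most
\[
2K\exp\bigl(-c\Lambda^2/Vb^d\bigr)\le2Ve^{-c\ln^2V}=o(1).
\]
If it does not, we call the product state good for $\pi$. A partly exchanged box changes $\bar H$ by at most $C\ell\le\Lambda/2$. A good state therefore stays in the range of $Q_4\otimes Q_4$ after every single $F_x$.

Split a unit vector $\Xi$ in the range of $Q_3\otimes Q_3$ into its good and bad parts. By \eqref{eq:telescope} and \eqref{eq:Fgood},
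\[
\|(\tilde F_\pi-F)\Xi\|\le Ve^{-\kappa\Lambda}+2\|\Xi_{\rm bad}\| .
\]
The mean of $\|\Xi_{\rm bad}\|^2$ is $o(1)$, uniformly in $\Xi$. Thus $\|(\tilde F-F)(Q_3\otimes Q_3)\|=o(1)$.

The operator $A=(1-Q_3)P_0$ satisfies $(\bar H-E)A-A(H'-E)=(1-Q_3)(\bar H-H')P_0$. This gives $(3\Lambda-2\Lambda)\|A\|\le C\ell$, so $\|A\|=o(1)$. With $\mathbf P=P_0\otimes P_0$, we conclude that
\begin{equation}
\label{eq:half}
\|\mathbf P(\tilde F-F)\mathbf P\|\le\tfrac12 .
\end{equation}

Finally, let $Y_0=P_0(Y-\bar Y)$, which is traceless. Any operator $A$ on the two copies satisfies $\mathbf P[Y\otimes1,A]\mathbf P=[Y_0\otimes P_0,\mathbf PA\mathbf P]$. For $A=F$, the Hilbert--Schmidt norm of this commutator is
\[
\|Y_0\otimes P_0-P_0\otimes Y_0\|_2=\sqrt{2\Tr P_0}\,\|Y_0\|_2 .
\]
For $A=F-\tilde F$, it is at most $\sqrt{\Tr P_0}\,\|Y_0\|_2$ by \eqref{eq:half}. For $A=\tilde F$, it is at most $V^{CL}\zeta\sqrt{\Tr P}$ by \eqref{eq:Fx} and the Leibniz rule. Hence
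\[
(\sqrt2-1)\|Y_0\|_2\le V^{CL}\zeta\sqrt{\Tr P/\Tr P_0},
\]
and Lemma~\ref{lem:dos} bounds the ratio of the traces by $e^{C\beta_*\Lambda}\le e^{C\ell\ln^2V}$.
\end{proof}

\subsection{Reduced density matrices}
\label{sec:conclude}

We now prove items 1 and 2 of Theorem~\ref{thm:main}. Let $\Psi$ be an approximate eigenvector at a bulk energy $E$, take $p$ and $H'$ from Lemma~\ref{lem:balance}, and set $Y=P\sqrt{p/w'}$. On the range of $P$, $w'\ge e^{-C\ell\ln^2V}$. We have
\[
[Y,P\sigma P]=Pw'^{-1/2}\bigl(\sqrt p\,\sigma\sqrt{w'}-\sqrt{w'}\,\sigma\sqrt p\bigr)w'^{-1/2}P,\qquad [Y,\HB]=[Y,\HB-H'] .
\]
Lemma~\ref{lem:poincare} hence applies with $\zeta=e^{C\ell\ln^2V}\delta$. Since $\delta=e^{-\ell\ln^3V/100}$ and $w\le1$, it yields $\|P_0(\sqrt p-\bar Y\sqrt{w'})\|_2\le\delta^{1/2}$, and therefore
\[
\|P_0p-\bar Y^2P_0w'\|_1\le3\delta^{1/2}.
\]
Comparing traces, we find for $\rho_0=P_0w'/\Tr P_0w'$ that
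\begin{equation}
\label{eq:rho0}
\|p-\rho_0\|_1\le2\Tr(1-P_0)p+6\delta^{1/2}.
\end{equation}
Now $1-P_0\le\Pi_E$ and $w'/w(E-\HB)=1+O(V\delta)$. With \eqref{eq:shell}, we conclude that every approximate eigenvector at $E$ satisfies
\begin{equation}
\label{eq:freeETH}
\|\rho-\rth(E)\|_1\le2\Tr\rho\,\Pi_E+e^{-2\ell}.
\end{equation}

This is the assumption of Lemma~\ref{lem:transfer}, with $\eta=e^{-2\ell}$, for the operators
\[
A=\pm\bigl(\cO-\Tr\rth(E)\cO\bigr)-2\Pi_E ,
\]
and for the same operators with $\varphi(E-\HB)$ in place of $\cO$. We apply the lemma on a grid of bulk energies with spacing at most $g^5$. There are at most $CVg^{-5}$ grid points. All the conclusions, together with $\|X\|\le3$, hence hold with probability at least $1-e^{-\sqrt{\NS}}$.

Given a bulk eigenstate, choose a grid point with $|\lambda_n-E|\le g^5$. Then $\|(H_0-E)\psi_n\|\le4g$. As $\HS$ and $\HB$ commute, this implies
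\[
\braket{\psi_n|\Pi_E|\psi_n}\le q_n+16g^2,\qquad \bigl\|\bigl(\varphi(\HS)-\varphi(E-\HB)\bigr)\psi_n\bigr\|\le4g .
\]
Replacing $E$ by $\lambda_n$ changes the thermal expectation values by $O(Vg^5)$. The total error is at most $2q_n+5e^{-2\ell}+O(g)$, which proves \eqref{eq:main} and \eqref{eq:mainS}. \qed

\section{Range of applicability}
\label{sec:scope}

For the wide band of Theorem~\ref{thm:wide}, no energy window is needed. If $|E|\le V\sqrt L$, then $w'\ge e^{-CL}$ on the entire Hilbert space of B. We apply Lemma~\ref{lem:spread} with $P=1$ and $Y=\sqrt{p/w'}$. It gives $\tau_x^\alpha=\sigma_x^\alpha$, so the commutator of $Y$ with any Pauli string on B is at most $V^{CL}\delta\le\delta^{1/2}$ in Hilbert--Schmidt norm.

The mean of the conjugates of $Y$ by all these strings is the constant $\bar Y=2^{-V}\Tr Y$. Hence $\|Y-\bar Y\|_2\le\delta^{1/2}$, and \eqref{eq:rho0} holds with $P_0=1$. It follows that $\|\rho-\rth(E)\|_1\le e^{-2L}$ for all approximate eigenvectors. Lemma~\ref{lem:transfer}, applied on a grid as in Sec.~\ref{sec:conclude}, completes the proof of Theorem~\ref{thm:wide}. \qed

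At finite temperature, we fall short of the ETH for all eigenstates by the term $2q_n$. Detailed balance alone cannot remove it. Consider an XXZ ferromagnet with strong Ising anisotropy in a weak longitudinal field. The state polarized against the field is an eigenstate of $\HB$ with extensive excitation energy, yet no operator on R can lower its energy. If S is at the bottom of its band, neither side can give energy to the other, and \eqref{eq:balance} is satisfied. We do not know whether processes of higher order in $g$ always destroy such states.

The dimension enters through the cost $V^{CL}$ of reaching the far corner. It is $e^{o(V)}$ only for $d\ge2$, so our results do not bear on many-body localization in chains. The avalanche argument~\cite{avalanche} rests on the same comparison of distance and volume. It predicts that an inclusion of fixed size suffices, whereas our S grows with $V$.

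The observable has to be chosen before $X$. This cannot be avoided, since the reduced density matrix of $\ket{\psi_n}$ on the whole of B has rank at most $\NS$. Our proof also uses a very weak coupling which acts on all spins of S jointly. It does not address off-diagonal matrix elements, or the equivalence of \eqref{eq:rth} with a canonical ensemble, which can fail at phase coexistence. Within these limits, a weak random coupling to a small region of the bath is enough for thermal eigenstates, as proposed in Ref.~\cite{helbig}, without any assumption on its matrix elements in the many-body eigenbasis.

\appendix

\section{Transfer to finite matrices}
\label{app:transfer}

We use Theorem 1.1 of Ref.~\cite{cgv} in the following form. Let $\boldsymbol G$ be a family of independent $N\times N$ GUE matrices, $\boldsymbol s$ a free semicircular family of the same size, and $0<\epsilon\le1$. For every noncommutative polynomial $\mathcal P$ of degree two with matrix coefficients of dimension at most $e^{cN\epsilon^2}$,
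\begin{equation}
\label{eq:cgv}
\mathbb P\bigl[\|\mathcal P(\boldsymbol G)\|\ge(1+\epsilon)\|\mathcal P(\boldsymbol s)\|\bigr]\le\frac N{c\epsilon}\,e^{-cN\epsilon^2},
\end{equation}
where $c$ depends only on the number of matrices. To prove Lemma~\ref{lem:transfer}, we express $\HS$ through one more GUE matrix, and linearize in the spirit of Ref.~\cite{ht}. We write $N=\NS$.

Let $G_\star$ be an independent GUE matrix. The $G_\sigma$ are unitarily invariant and $A$ acts only on B. We may therefore take $\HS$ diagonal in the ordered eigenbasis of $G_\star$ without changing the probability in question.

The quadratic Wasserstein distance between the eigenvalue distribution of $G_\star$ and the semicircle has mean $O(\sqrt{\ln N}/N)$~\cite{dallaporta}. By the Hoffman--Wielandt inequality, it is a $C/N$-Lipschitz function of the standardized entries. With probability $1-e^{-cN}$, it is hence at most $N^{-1/2}$, and $\|G_\star\|\le3$~\cite{agz}. The distribution functions then differ by at most $CN^{-1/4}$. Since $\Phi_\nu^{-1}$ has Lipschitz constant at most $3\Delta g^{-8}\le g^{-9}$, we obtain for large $C_0$
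\begin{equation}
\label{eq:rigid}
\|\HS-f(G_\star)\|\le g^5 .
\end{equation}

Extend $f$ from $[-3,3]$ to a $g^{-9}$-Lipschitz function supported in $[-4,4]$. Take its Poisson integral at height $g^{30}$, and replace the integral by a Riemann sum with mesh $g^{80}$. This gives
\[
\tilde f(x)=\sum_{j=1}^k\frac{c_j}{z_j-x},\qquad |\tilde f-f|\le g^5\ \text{ on }[-3,3],
\]
where $k$, $|c_j|$, $|z_j|$, and $1/|\Im z_j|$ are bounded by absolute powers of $1/g$.

In the free model, let $x$ be the norm of the component of a unit vector $\Psi$ on which $|\Hf-E|>g^3$. The assumption of the lemma gives $\braket{\Psi|A|\Psi}\le\eta+12x\le2\eta+36x^2/\eta$. Since $x\le g^{-3}\|(\Hf-E)\Psi\|$, we have the operator inequality
\begin{equation}
\label{eq:opineq}
A\le2\eta+g^{-8}(\Hf-E)^2 .
\end{equation}

Consider the quadratic form in $k+1$ vectors $\psi,\xi_1,\dots,\xi_k$,
\[
\mathcal Q=\braket{\psi|3\eta-A|\psi}+3g^{-8}\Bigl\|(\HB+gX-E)\psi+\sum_jc_j\xi_j\Bigr\|^2+\Theta\sum_j\|(z_j-G_\star)\xi_j-\psi\|^2,
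\]
with $\Theta=3g^{-8}\sum_j|c_j/\Im z_j|^2$. It is a polynomial of degree two in $4^{d+1}+1$ GUE matrices, with coefficients of dimension $(k+1)2^V\le e^{CV}$. Evaluate it on $\boldsymbol s$, and call the vectors inside the norms $v$ and $v_j$. Then
\[
(\Hf-E)\psi=v-\sum_jc_j(z_j-s_\star)^{-1}v_j+(f-\tilde f)(s_\star)\psi .
\]
The Cauchy--Schwarz inequality, \eqref{eq:opineq}, and $3g^2\le\eta$ show that $\mathcal Q(\boldsymbol s)\ge0$.

Let $\Omega\ge2\|\mathcal Q(\boldsymbol s)\|$ be an absolute power of $1/g$. Apply \eqref{eq:cgv} to $\mathcal P=\Omega-\mathcal Q$ with $\epsilon=N^{-1/8}$. With probability at least $1-e^{-N^{2/3}}$, we have $\mathcal Q(\boldsymbol G)\ge-\Omega N^{-1/8}$, together with $\|G_\star\|\le3$ and \eqref{eq:rigid}.

For a unit vector $\psi$, insert $\xi_j=(z_j-G_\star)^{-1}\psi$. The last sum in $\mathcal Q$ vanishes, and $\Omega N^{-1/8}(1+\sum_j\|\xi_j\|^2)\le g$ if $C_0$ is large enough. We obtain
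\[
\braket{\psi|A|\psi}\le3\eta+g+3g^{-8}\bigl(\|(H-E)\psi\|+2g^5\bigr)^2,
\]
which is at most $5\eta$ if $\|(H-E)\psi\|\le g^5$. \qed

\section{Bounds for the energy weight}
\label{app:weight}

We use the standard expansion in nested commutators (see, e.g., Ref.~\cite{akl}). Let $A$ act on at most two sites. Each commutator with a term of $\HB$ enlarges the support by at most one site, so the $n$-fold commutator with $\HB$ has norm at most $C^n(n+1)!\,\|A\|$. With $\kappa=1/2C$,
\begin{equation}
\label{eq:imag}
\|e^{s\HB}Ae^{-s\HB}\|\le4\|A\|\qquad\text{for }|s|\le\kappa .
\end{equation}
Writing $h=\HB-E$, we have
\[
W^{-1}AW=\tfrac12\sum_\pm\bigl(e^{\pm\kappa h}Ae^{\mp\kappa h}\bigr)e^{\pm\kappa h}W,\qquad \|e^{\pm\kappa h}W\|\le2,
\]
which gives \eqref{eq:weight}.

The difference $\HB-\bar H$ is a sum of at most $d\ell$ bounded bond terms, and
\[
\partial_s\bigl(e^{s\HB}e^{-s\bar H}\bigr)=e^{s\HB}(\HB-\bar H)e^{-s\HB}\cdot e^{s\HB}e^{-s\bar H}.
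\]
By \eqref{eq:imag} and Gronwall's inequality, $\|e^{\pm\kappa\HB}e^{\mp\kappa\bar H}\|\le e^{C\ell}$. Since $\|e^{\pm\kappa(\bar H-E)}Q_4\|\le e^{4\kappa\Lambda}$, it follows that $\|W^{-1}Q_4\|\le e^{4\kappa\Lambda+C\ell}$.

\begin{thebibliography}{99}
\bibitem{deutsch} J.~M. Deutsch, Phys. Rev. A \textbf{43}, 2046 (1991).
\bibitem{srednicki} M. Srednicki, Phys. Rev. E \textbf{50}, 888 (1994).
\bibitem{helbig} T. Helbig, T. Hofmann, R. Thomale, and M. Greiter, \emph{Theory of eigenstate thermalization}, arXiv:2406.01448.
\bibitem{ces} G. Cipolloni, L. Erd\H{o}s, and D. Schr\"oder, Commun. Math. Phys. \textbf{388}, 1005 (2021).
\bibitem{ceh} G. Cipolloni, L. Erd\H{o}s, and J. Henheik, \emph{On a Rosenzweig--Porter-type model}, arXiv:2607.02446.
\bibitem{biroli} G. Biroli, C. Kollath, and A.~M. L\"auchli, Phys. Rev. Lett. \textbf{105}, 250401 (2010).
\bibitem{mori} T. Mori, \emph{Weak eigenstate thermalization with large deviation bound}, arXiv:1609.09776.
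\bibitem{avalanche} W. De Roeck and F. Huveneers, Phys. Rev. B \textbf{95}, 155129 (2017).
\bibitem{challa} M.~S.~S. Challa and J.~H. Hetherington, Phys. Rev. Lett. \textbf{60}, 77 (1988).
\bibitem{agz} G.~W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{nica} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability} (Cambridge University Press, 2006).
\bibitem{cgv} C.-F. Chen, J. Garza-Vargas, and R. van Handel, \emph{A new approach to strong convergence II. The classical ensembles}, arXiv:2412.00593.
\bibitem{davies} E.~B. Davies, Commun. Math. Phys. \textbf{39}, 91 (1974).
\bibitem{spohn} H. Spohn, J. Math. Phys. \textbf{19}, 1227 (1978).
\bibitem{bcv} T. Bergamaschi, C.-F. Chen, and U. Vazirani, \emph{A structural theory of quantum metastability: Markov properties and area laws}, preprint (2025).
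\bibitem{lehner} F. Lehner, Amer. J. Math. \textbf{121}, 453 (1999).
\bibitem{wy} E.~P. Wigner and M.~M. Yanase, Proc. Natl. Acad. Sci. USA \textbf{49}, 910 (1963); E.~H. Lieb, Adv. Math. \textbf{11}, 267 (1973).
\bibitem{ps} R.~T. Powers and E. St\o rmer, Commun. Math. Phys. \textbf{16}, 1 (1970).
\bibitem{frigerio} A. Frigerio, Commun. Math. Phys. \textbf{63}, 269 (1978).
\bibitem{burgarth} D. Burgarth, S. Bose, C. Bruder, and V. Giovannetti, Phys. Rev. A \textbf{79}, 060305(R) (2009).
\bibitem{js} M. Jerrum and A. Sinclair, SIAM J. Comput. \textbf{18}, 1149 (1989).
\bibitem{dyer} M. Dyer, A. Frieze, R. Kannan, A. Kapoor, L. Perkovic, and U. Vazirani, Combin. Probab. Comput. \textbf{2}, 271 (1993).
\bibitem{ms} B. Morris and A. Sinclair, SIAM J. Comput. \textbf{34}, 195 (2004).
\bibitem{hoeffding} W. Hoeffding, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).
\bibitem{ht} U. Haagerup and S. Thorbj\o rnsen, Ann. of Math. \textbf{162}, 711 (2005).
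\bibitem{dallaporta} S. Dallaporta, Random Matrices Theory Appl. \textbf{1}, 1250007 (2012).
\bibitem{akl} I. Arad, T. Kuwahara, and Z. Landau, J. Stat. Mech. (2016) 033301.
\end{thebibliography}

\end{document}
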